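# Watching the Followers, Not the Cost: Polylogarithmic Query Complexity and a Tight Separation for MPECs

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader minimizes a known cost subject to the equilibrium of followers whose payoffs are unknown. Existing methods need a number of queries at least linear in $1/\delta$ to guarantee a $(\delta,\varepsilon)$-Goldstein stationary point, whether they use the followers' response or only the resulting cost. We determine what the response is worth when the followers solve a smooth, strongly monotone variational inequality over a known set. First, for boxes, orthants, simplices and their products, we give a deterministic algorithm that makes $\varepsilon^{-2}\,\mathrm{poly}(n,\log(1/(\delta\varepsilon)))$ response queries in dimension $n$. It needs no nondegeneracy assumption. Second, no randomized algorithm that sees only the cost has such a guarantee. At $\delta=n^{-t}$, the complexity with cost feedback is $n^{\Theta(\log t)}$, against $n^{O(1)}$ with response feedback and $n^{t+O(1)}$ for earlier methods. Third, the $n^{O(\log t)}$ bound holds for every closed convex feasible set, and on network-flow cones it is optimal even with response feedback. All bounds count queries, not running time.

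## 1 Introduction

In a mathematical program with equilibrium constraints (MPEC), a leader chooses $x$, followers settle at an equilibrium $y^*(x)$, and the leader pays $F(x)=f(x,y^*(x))$. A toll authority, for example, knows its objective and the road network, but learns about drivers' preferences only by changing tolls and measuring flows. Each query is then a field experiment, and queries are the scarce resource.

Since $F$ is nonsmooth and nonconvex, the usual target is $(\delta,\varepsilon)$-Goldstein stationarity. Fischer and Paccagnan [1] argue that a leader who knows $f$ should work with the vector $y^*(x)$ instead of the scalar $F(x)$. Their method, PZOS, improves a variance bound and performs well in experiments. However, its guarantee of $O(d^{3/2}\varepsilon^{-4}/\min\{\delta,\varepsilon\})$ queries, for $d$ leader variables, is weaker than the $O(d\,\delta^{-1}\varepsilon^{-3})$ attainable from values of $F$ alone [2]. This leaves two questions. Does the response give an advantage that *no* cost-based method can match? And must an MPEC cost $1/\delta$ queries?

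We answer both by using the equilibrium condition itself. The kinks of $F$ are created by the followers' feasible set, which the leader often knows. The unknown part, their marginal costs, is smooth. Two obstacles remain. The response does not reveal the marginal costs of unused actions, so the leader cannot simply fit them by regression. Moreover, a discovery at a very fine scale can invalidate conclusions drawn at every coarser scale. Our contributions are as follows.

**C1. Polylogarithmic dependence on $1/\delta$.** For polyhedra with polynomially many circuits of polynomial norm, a deterministic algorithm finds a point that is both Goldstein and partial Goldstein stationary with $\varepsilon^{-2}\,\mathrm{poly}(n,\log(1/(\delta\varepsilon)))$ response queries (Theorem 1).

**C2. A tight superpolynomial separation.** With cost feedback, the complexity is quasi-polynomial (Theorems 2 and 3). The lower bound holds for randomized algorithms, a linear leader's cost, and nonnegativity constraints alone.

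**C3. General feasible sets.** The quasi-polynomial upper bound holds for every closed convex set. On network-flow cones, response feedback does not improve its order.

The table summarizes the results when $\delta=n^{-t}$ with $C\le t\le n$, and $1/\varepsilon$ and all problem constants are at most $n^C$. Here $C$ is a large universal constant, and the implied constants do not depend on $t$.

| Followers' feasible set | Earlier bounds [1, 2] | Cost feedback | Response feedback |
|---|---|---|---|
| Nonnegative orthant | $n^{t+O(1)}$ | $n^{\Theta(\log t)}$ | $n^{O(1)}$ |
| General closed convex set | $n^{t+O(1)}$ | $n^{\Theta(\log t)}$ | $n^{\Theta(\log t)}$ |

Section 2 gives the model, Section 3 the algorithm, Section 4 the theorems, and Section 5 examples and limitations. Full proofs are in the appendices.

### 1.1 Related Work

**Goldstein stationarity.** For Lipschitz functions, $O(d\,\delta^{-1}\varepsilon^{-3})$ values suffice [2], as do $\tilde O(d\,\delta^{-1}\varepsilon^{-2})$ values and gradients [3]. In high dimension, zero-respecting first-order methods need $\Omega(\delta^{-1}\varepsilon^{-3})$ queries [4]. Deterministic methods need exponentially many [5, 6]. Our upper bounds avoid these barriers through the structure of $F$.

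**MPECs and bilevel optimization.** Zeroth-order methods are applied to the whole of $F$ in [7, 8, 9], and are combined with known derivatives in [1, 10, 11]. To our knowledge, none of these works obtains a sublinear dependence on $1/\delta$ for nonsmooth responses, or a superpolynomial separation between the two kinds of feedback. Derivative-free composite methods [12] observe the smooth inner map, which is hidden here. Bhaskar et al. [13] and Roth et al. [14] use equilibrium queries to induce target responses, and [13] already applies cutting planes to unknown latencies.

**Tools.** We use halving [15], its combination with teaching sets [16], center-of-gravity cuts [17], and the penalization behind Ekeland's principle [18]. That local optimization can be governed by the size of a model class, even when global optimization is hard, was shown for smooth bandits in [19]. Our lower bound uses a hidden descent cone in the spirit of [20] and a progress argument as in [21]. The new ingredients are the sharing of one slope estimate across all scales, a deterministic stationarity test, and a hard instance that nests hidden cones recursively.

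## 2 Problem Formulation

Let $\mathcal Y\subseteq\mathbb R^{d_y}$ be nonempty, closed and convex. Put $n=d+d_y$ and $z=(x,y)\in\mathbb R^n$. The leader solves
$$
\min_{x\in\mathbb R^d}F(x)=f(x,y^*(x)),\qquad -G(x,y^*(x))\in N_{\mathcal Y}(y^*(x)),\tag{1}
$$
where $N_{\mathcal Y}$ is the normal cone. We call $y^*$ the *response* of the operator $G$ and write $z^*(x)=(x,y^*(x))$. Unmarked norms are Euclidean or operator norms, and $\mathbb B(x,r)$ is a closed ball.

**Assumption 1 (Initial point).** For some $\Delta,B\ge1$, we have $F(x_0)-\inf F\le\Delta$, $\|y^*(x_0)\|\le B$ and $\|G(z^*(x_0))\|\le B$.

**Assumption 2 (Regularity).** For some $\kappa,H\ge 1$:

1. $f$ is $1$-Lipschitz with $H$-Lipschitz gradient.
2. $G$ is $\kappa$-Lipschitz with $H$-Lipschitz Jacobian $JG$.
3. $\langle G(x,y)-G(x,y'),y-y'\rangle\ge\|y-y'\|^2$ for all $x$ and all $y,y'\in\mathcal Y$.

The unit constants are normalizations. Items 2 and 3 are a standard sufficient condition for the unique Lipschitz response assumed in [1].

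The leader knows $f$, $\mathcal Y$ and the constants, but not $G$. A query at $x$ returns $y^*(x)$ under **response feedback** and $F(x)$ under **cost feedback**. Throughout, $\delta,\varepsilon\in(0,\frac12]$ and
$$
\ell=\log_2\big(n\kappa HB\Delta/(\delta\varepsilon)\big).
$$

Our first theorem concerns polyhedra
$$
\mathcal Y=\{y:Ay=b,\ \underline y\le y\le\overline y\},\tag{2}
$$
where the bounds may be infinite. A *circuit* is a nonzero vector of $\ker A$ with minimal support, scaled so that its smallest nonzero entry in absolute value is $\pm1$. Let $q\ge1$ bound the number of circuits, counting both signs, and let $\chi\ge1$ bound their norms. For boxes and orthants, $q=2d_y$ and $\chi=1$. For products of simplices, $q\le d_y^2$ and $\chi=\sqrt2$.

## 3 The Slope-and-Zoom Algorithm

Near an iterate $\bar x$, with $\bar z=z^*(\bar x)$, the operator $G$ is close to an affine map $Mz+g$. One slope $M$ can serve at all smaller scales, whereas the offset $g$ must be refitted at each scale. The algorithm treats the two separately.

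**Guessing the slope.** Let
$$
\mathcal M=\{M\in\mathbb R^{d_y\times n}:\ \|M\|\le2\kappa,\ \ \langle M(0,v),v\rangle\ge\tfrac12\|v\|^2\ \text{ for } v\in\operatorname{span}(\mathcal Y-\mathcal Y)\}.
$$
Fix a small $\eta>0$, and let $\bar B=2^{O(\ell)}$ be the bound defined in Appendix A.1. A *surrogate with slope* $M\in\mathcal M$ is an operator $G'(z)=Mz+h(z)$ such that $h$ is $\eta$-Lipschitz and $\|G'(\bar z)\|\le\bar B$. It *explains* a set $D$ of observations if $-G'(x,y)\in N_{\mathcal Y}(y)$ for all $(x,y)\in D$.

The set $\mathcal C(D)$ of slopes of surrogates that explain $D$ is convex. The algorithm works with its centroid until the data refute that slope.

**Fitting the offset.** For the current $M$, let $S_g$ be the response of $Mz+g$. The routine $\mathrm{Fit}(p,r)$ sets $\xi=13\kappa\eta r$ and maintains the convex set
$$
V=\{g:\ \|M\bar z+g\|\le\bar B+2,\ \ \operatorname{dist}(-Mz-g,N_{\mathcal Y}(y))\le2\xi\ \text{ for all } z=(x,y)\text{ seen in this call}\}.
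$$
In each round it takes the centroid $g$ of $V$. For every circuit $c$ for which
$$
X_c=\{x\in\mathbb B(p,r):S_g(x)+5\xi c\in\mathcal Y\}
$$
is nonempty, it queries a minimizer $x_c$ of $\langle c,M(x,S_g(x))\rangle$ over $X_c$. This is where the model predicts that the deviation $c$ is most attractive to the followers. If $g$ is still in $V$ afterwards, the routine returns $g$.

**Testing.** The routine $\mathrm{Test}(p,\rho)$ of Appendix A.3 either certifies that $p$ is $(\rho,\varepsilon)$-Goldstein stationary, or finds $p'\in\mathbb B(p,\rho)$ with $F(p')<F(p)-\varepsilon\rho/4$. It applies for $\rho\le\rho_b$, where $\log(1/\rho_b)=O(n+\ell)$.

The parameters are
$$
K=\Big\lceil\log_2\frac1{\min\{\delta,\rho_b\}}\Big\rceil,\quad \zeta=\frac{\varepsilon}{96K},\quad \eta=\frac{\zeta}{780n\kappa^2\chi},\quad R=\frac{\eta}{4\kappa H},\quad r_k=\frac R{2^{k}},\quad \alpha_k=\frac\varepsilon8+12\zeta k .
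$$

> **Algorithm 1: Slope-and-Zoom.** Start with $\bar x=x_0$.
>
> 1. *New stage.* Query $\bar x$ and set $D=\{\bar z\}$.
> 2. *New trial.* Let $M$ be the centroid of $\mathcal C(D)$ and set $p_0=\bar x$. Add every later observation to $D$. As soon as $M\notin\mathcal C(D)$, abort the trial and repeat this step.
> 3. For $k=0,\dots,K-1$:
>    - Set $g=\mathrm{Fit}(p_k,r_k)$.
>    - Let $p_{k+1}$ minimize $f(x,S_g(x))+\alpha_k\|x-p_k\|$ over $\mathbb B(p_k,r_k)$.
>    - If $k=0$ and $\|p_1-\bar x\|>R/2$, query $p_1$. Unless this aborts the trial, set $\bar x=p_1$ and go to Step 1.
> 4. Run $\mathrm{Test}(p_K,r_K)$. If it certifies stationarity, output $p_K$.

We will show that a trial that reaches Step 4 either aborts or produces an output. The first ingredient is that, given a correct slope, few queries determine the response on an entire ball.

**Lemma 1 (Uniform fit).** *Let $\mathcal Y$ be as in (2), $\eta\le1/(13\kappa)$, and $\mathbb B(p,r)\subseteq\mathbb B(\bar x,1)$. Suppose queries are answered by the response $y'$ of a surrogate with slope $M$ that explains $\bar z$. Then $\mathrm{Fit}(p,r)$ stops after $O(qn\log(\bar B/(\eta r)))$ queries and returns $g$ with*
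$$
\|S_g(x)-y'(x)\|\le780\,n\kappa^2\chi\,\eta r\qquad\text{for all }x\in\mathbb B(p,r).
$$

## 4 Main Results

**Goldstein stationarity.** Write $\partial$ for Clarke's generalized gradient or Jacobian [22]. The Goldstein subdifferential, and the partial version introduced in [1], are
$$
\partial^{\rm G}_\delta F(x)=\operatorname{conv}\bigcup_{x'\in\mathbb B(x,\delta)}\partial F(x'),
$$
$$
\partial^{\rm P}_\delta F(x)=\Big\{\nabla_xf(z^*(x))+J^\top\nabla_yf(z^*(x)):\ J\in\operatorname{conv}\bigcup_{x'\in\mathbb B(x,\delta)}\partial y^*(x')\Big\}.
$$

**Definition 1.** A point is $(\delta,\varepsilon)$-Goldstein stationary, or $(\delta,\varepsilon)$-partial Goldstein stationary, if the corresponding set contains a vector of norm at most $\varepsilon$.

The two notions coincide when $f$ is linear.

**Theorem 1 (Response feedback).** *Let Assumptions 1 and 2 hold, with $\mathcal Y$ as in (2). Algorithm 1, run with $\varepsilon/2$ in place of $\varepsilon$, outputs a point that is $(\delta,\varepsilon)$-stationary in both senses. The number of response queries is*
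$$
O\Big(\frac{\Delta H\kappa^3\,q\chi}{\varepsilon^2}\,(n+\ell+\log\chi)^{10}\Big).
$$

**Theorem 2 (Cost feedback).** *Let Assumptions 1 and 2 hold, with any closed convex $\mathcal Y$. A deterministic algorithm outputs a point that is $(\delta,\varepsilon)$-stationary in both senses. The number of cost queries is at most*
$$
\frac{\Delta H\kappa^4}{\varepsilon^4}\,(n\ell)^{O(\log(2+\ell/\log n))}.
$$

**Theorem 3 (Lower bounds).** *There are universal constants $c,C>0$ with the following property. Let $C\le t\le n$ and $\delta=n^{-t}$, and consider either setting:*

*(a) $\mathcal Y$ is a nonnegative orthant and the leader has cost feedback;*

*(b) $\mathcal Y$ is the cone of nonnegative circulations of a directed graph and the leader has response feedback.*

*There are such a set $\mathcal Y$, a linear $f$, an accuracy $\varepsilon\ge n^{-C}$, and a finite family of operators satisfying Assumptions 1 and 2 with $\Delta,B,\kappa,H\le n^C$, for which the following holds. Any randomized algorithm that outputs a $(\delta,\varepsilon)$-Goldstein stationary point with probability at least $1/2$ on each member needs at least $n^{c\log t}$ queries in the worst case.*

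For example, on the orthant with $\delta=2^{-n}$, response feedback needs $n^{O(1)}$ queries and cost feedback needs $n^{\Theta(\log n)}$.

**Proof sketch.**

**Step 1: A deterministic test** (Appendix A). On a small ball, $F$ is close to one of finitely many linearized models. Either some query eliminates many nonstationary models, or these models agree on a point of lower cost.

**Step 2: Zooming** (Appendix B). For every surrogate that explains the data, the last point of the zoom is nearly optimal in its ball. Any descent found by the test therefore refutes the slope. Each refutation removes a constant fraction of the volume of $\mathcal C(D)$, whatever the scale at which it occurs.

**Step 3: Amplifying descent** (Appendix C). By halving, polynomially many calls to a routine that gains $\tau$ yield a routine that gains about $\sqrt\tau$. This is iterated $O(\log t)$ times.

**Step 4: Nested keys** (Appendix D). A smooth operator can store independent information of amplitude about $r^2$ at locations a distance $r$ apart. We use this to build a tree of hidden descent directions, with polynomial degree and depth about $\log t$. A direction can be found only after those of all its children.

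## 5 Examples

### 5.1 Routing games

With a common toll sensitivity, the operator is the vector of latencies plus tolls. It satisfies Assumption 2, after scaling, if the latencies have Lipschitz derivatives bounded above and away from zero. The feasible set of any network is covered by Theorem 2. For parallel links, or series compositions of them, it is a product of simplices, and Theorem 1 is polynomial. Theorem 3(b) shows that, for general operators on networks, the factor $q$ cannot be replaced by a polynomial in the number of arcs.

### 5.2 Security games

An attacker's budget set $\{y\ge0:\sum_iy_i\le B_a\}$ becomes a simplex after adding a slack variable. This multiplies the normalized constants by at most $d_y+1$, so Theorem 1 is again polynomial.

**Limitations.** Unlike PZOS, our algorithms need to know $\mathcal Y$ and need $G$ to be smooth and strongly monotone. They solve nonconvex model problems and enumerate large families, and we make no claim about running time. The exponent $10$ has not been optimized, and the bounds improve on [2] only when $\delta$ is below an inverse polynomial in $n$. We assume exact feedback, global constants and an unconstrained leader. In particular, the experimental models of [1] are not covered as stated.

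## References

[1] M. Fischer, D. Paccagnan. Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs. arXiv:2605.16685, 2026.

[2] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[3] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969.

[4] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[5] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

[6] Y. Ding, Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

[7] S. Cui, U. V. Shanbhag, F. Yousefian. Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. *Math. Program.*, 2023.

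[8] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771.

[9] S. Masiha, S. Elahi, N. Kiyavash, P. Thiran. Zeroth-order Stackelberg control in combinatorial congestion games. arXiv:2602.23277, 2026.

[10] Z. Jiang, S. Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021, 2026.

[11] E. M. Chayti, A. Mirrokni, M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.

[12] R. Garmanjani, D. Júdice, L. N. Vicente. Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. *SIAM J. Optim.*, 2016.

[13] U. Bhaskar, K. Ligett, L. J. Schulman, C. Swamy. Achieving target equilibria in network routing games without knowing the latency functions. arXiv:1408.1429.

[14] A. Roth, J. Ullman, Z. S. Wu. Watch and learn: Optimizing from revealed preferences feedback. arXiv:1504.01033.

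[15] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[16] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[17] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

[18] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[19] K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

[20] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

[21] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[22] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[23] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

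[24] A. D. Flaxman, A. T. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

# Technical appendices

## A Local Models and a Stationarity Test

### A.1 Basic properties

**Lemma 2 (Stability).** *Let $G_1(x,\cdot)$ be continuous and $\mu$-strongly monotone on $\mathcal Y$, with response $y_1$ at $x$. For all $y\in\mathcal Y$,*
$$
\mu\|y-y_1\|\le\operatorname{dist}(-G_1(x,y),N_{\mathcal Y}(y)).
$$

*Proof.* For $w\in N_{\mathcal Y}(y)$,
$$
\mu\|y-y_1\|^2\le\langle G_1(x,y)-G_1(x,y_1),y-y_1\rangle\le\langle G_1(x,y)+w,y-y_1\rangle.\qquad\square
$$

In particular, $y^*$ is $\kappa$-Lipschitz, and $z^*$ and $F$ are $\Lambda$-Lipschitz with $\Lambda=2\kappa$.

Let $\Omega=\mathbb B(x_0,C_1\Delta\ell/\varepsilon)$ for a large universal $C_1$. We will check that all routines are called at points of $\Omega$. By Assumption 1, $\|y^*\|$ and $\|G(z^*)\|$ are bounded on $\Omega$ by a known $\bar B\ge1$ with $\log\bar B=O(\ell)$.

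**Lemma 3.** *Let $\psi$ be Lipschitz.*

*(i) If $p$ is not $(\rho,\varepsilon)$-Goldstein stationary for $\psi$, there is a unit vector $v$ with $\psi(x+sv)\le\psi(x)-\varepsilon s$ whenever $s\ge0$ and $x,x+sv\in\mathbb B(p,\rho)$.*

*(ii) If $\psi$ decreases at rate at least $\varepsilon'>\varepsilon$ along a fixed unit vector throughout $\mathbb B(p,2\rho)$, then $p$ is not $(\rho,\varepsilon)$-Goldstein stationary.*

*(iii) If $\rho\le\min\{\delta,\varepsilon/(4\kappa^2H)\}$, every $(\rho,\varepsilon)$-Goldstein stationary point of $F$ is $(\delta,2\varepsilon)$-stationary in both senses.*

*Proof.* For (i), take $v$ opposite to the minimum-norm element of $\partial^{\rm G}_\rho\psi(p)$ and apply the mean value theorem [22, Thm. 2.3.7]. In (ii), every element of $\partial_\rho^{\rm G}\psi(p)$ has inner product at most $-\varepsilon'$ with the given vector. For (iii), the chain rule [22, Thm. 2.6.6] writes each element of $\partial F(x)$ as $(I,J^\top)\nabla f(z^*(x))$ with $J\in\partial y^*(x)$. For $x\in\mathbb B(p,\rho)$, replacing $z^*(x)$ by $z^*(p)$ changes this vector by at most $\Lambda^2H\rho\le\varepsilon$. $\square$

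We also use three classical facts.

- **Centroid cuts** [17]. A convex subset of a convex body that misses its centroid has at most $2/3$ of its volume.
- **Circuit decomposition** [23]. Every $w\in\ker A$ is a sum of at most $d_y$ terms $\lambda_ic_i$, with $\lambda_i>0$ and $c_i$ a circuit whose nonzero entries have the same signs as the corresponding entries of $w$.
- **Smoothing** [24]. If $\psi^\nu(x)$ is the average of a Lipschitz $\psi$ over $\mathbb B(x,\nu)$, then $\nabla\psi^\nu(x)=(d/\nu)\,\mathbb E[\psi(x+\nu u)u]$, with $u$ uniform on the unit sphere.

### A.2 Finitely many local models

**Lemma 4.** *Let $p\in\Omega$, $0<r\le1$ and $8\kappa^2Hr^2\le\xi\le1$. From $F(p)$, the leader can construct a family of $\exp(O(n^2(\ell+\log(1/\xi))))$ functions $\varphi$, each $\Lambda$-Lipschitz with $\varphi(p)=F(p)$, one of which is within $\xi$ of $F$ on $\mathbb B(p,r)$. If $\mathcal Y$ is as in (2), each $\varphi$ is affine on each of at most $3^n$ polyhedra that cover $\mathbb R^d$.*

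*Proof.* Consider triples $(M,g,w)$ with $\|M\|\le\kappa$, $\|g\|\le2\kappa\bar B$, $\|w\|\le1$, and $\langle M(0,v),v\rangle\ge\|v\|^2$ on $\operatorname{span}(\mathcal Y-\mathcal Y)$. Let $S$ be the response of $M(x-p,y)+g$, and put
$$
\varphi(x)=F(p)+\langle w,(x-p,\,S(x)-S(p))\rangle .
$$
By Lemma 2, $\varphi$ is $\Lambda$-Lipschitz. Take a $\xi'$-net of the admissible triples, with $\xi'=\xi/(20\kappa\bar B)$. It has the stated size.

The triple
$$
M=JG(z^*(p)),\qquad g=G(z^*(p))-M(0,y^*(p)),\qquad w=\nabla f(z^*(p))
$$
is admissible. Its monotonicity condition follows by differentiation in the relative interior of $\mathcal Y$ and by continuity. For a nearest net point, Taylor's theorem and Lemma 2 give, on $\mathbb B(p,r)$,
$$
\|S(x)-y^*(x)\|\le2\kappa^2H\|x-p\|^2+\xi'(2+\bar B+\kappa).
$$
Linearizing $f$ adds an error of at most $2\kappa^2Hr^2$, and rounding $w$ adds at most $\xi'\Lambda$. Hence $|\varphi-F|\le4\kappa^2Hr^2+10\kappa\bar B\xi'\le\xi$.

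A polyhedron (2) has at most $3^n$ nonempty faces. For each face, consider the pairs $(x,y)$ with $y$ in the face and $-M(x-p,y)-g$ in its normal cone. These polyhedra lie in the graph of $S$ and cover it. A function with a convex graph is affine on its domain, which proves the last claim. $\square$

### A.3 The test

**Lemma 5.** *For $p\in\Omega$ there is a deterministic routine $\mathrm{Test}(p,\rho)$ that makes cost queries in $\mathbb B(p,\rho)$, starting at $p$. It either correctly certifies that $p$ is $(\rho,\varepsilon)$-Goldstein stationary, or queries a point $p'$ with $F(p')<F(p)-\varepsilon\rho/4$. There are known $\rho_a,\rho_b\le\varepsilon/(4\kappa^2H)$, with $\log(1/\rho_a)=O(\ell)$ and $\log(1/\rho_b)=O(n+\ell)$, such that this holds in the following cases.*

*(a) For any $\mathcal Y$ and $\rho\le\rho_a$, with $O(n^3\kappa^2\varepsilon^{-2}(\ell+\log(1/\rho)))$ queries.*

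*(b) For $\mathcal Y$ as in (2) and $\rho\le\rho_b$, with $O(n^4(n+\ell+\log(1/\rho)))$ queries.*

*Proof.* Let $\nu=\varepsilon\rho/(100\Lambda)$. In case (a), set
$$
\gamma=\frac{\varepsilon^2}{7000\,d\Lambda^2},\qquad \xi=\gamma\Lambda\rho,\qquad \rho_a=\frac{\gamma}{4\kappa H}.
$$
In case (b), set
$$
\gamma=\frac1{(d+1)(d+4)},\quad J=\Big\lceil\frac{3^nd(d+2)}{\gamma}\Big(\frac{100\Lambda}{\varepsilon}\Big)^2\Big\rceil,\quad s=\frac{\rho}{2J},\quad \xi=\frac{\varepsilon s}{100\sqrt d},\quad \rho_b=\frac{\varepsilon}{1600J\sqrt d\,\kappa^2H}.
$$
In both cases Lemma 4 applies with $r=\rho$.

Let $\mathcal V$ consist of the models $\varphi$ that are within $\xi$, on $\mathbb B(p,\rho)$, of some Lipschitz function $\psi_\varphi$ for which $p$ is not $(\rho,\varepsilon)$-Goldstein stationary. Let $v_\varphi$ be the direction that Lemma 3(i) gives for $\psi_\varphi$.

Call $x\in\mathbb B(p,\rho)$ *informative* if every number at least $F(p)-\varepsilon\rho/4$ differs by more than $\xi$ from $\varphi(x)$ for at least a $\gamma$-fraction of $\varphi\in\mathcal V$. While $\mathcal V$ is nonempty, query an informative point $x$. Return it if $F(x)<F(p)-\varepsilon\rho/4$. Otherwise delete all $\varphi$ with $|\varphi(x)-F(x)|>\xi$.

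If $p$ is not stationary for $F$, the model close to $F$ belongs to $\mathcal V$ and is never deleted. So an empty $\mathcal V$ certifies stationarity. There are $O(1+\gamma^{-1}\log(1+|\mathcal V|))$ queries, as claimed.

It remains to show that an informative point exists. Suppose not. Then each $x$ in the ball has a value
$$
m(x)\ge F(p)-\varepsilon\rho/4\tag{3}
$$
such that more than a $(1-\gamma)$-fraction of $\mathcal V$ *agrees* at $x$, meaning $|\varphi(x)-m(x)|\le\xi$.

*Case (a).* Let $\bar\varphi$ and $\bar v$ be the averages of $\varphi$ and $v_\varphi$ over $\mathcal V$. Any two models differ by at most $2\Lambda\rho$ on the ball. So the average of $|\varphi(x)-m(x)|$ is at most $\xi+2\gamma\Lambda\rho=3\xi$. Thus $|\bar\varphi-m|\le3\xi$, and the average of $|\psi_\varphi(x)-\bar\varphi(x)|$ is at most $7\xi$.

For $x\in\mathbb B(p,\rho/2)$ we have $\langle\nabla\psi_\varphi^\nu(x),v_\varphi\rangle\le-\varepsilon$. Averaging over $\varphi$ and using the smoothing formula gives
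$$
\langle\nabla\bar\varphi^\nu(x),\bar v\rangle\le-\varepsilon+7d\xi/\nu=-0.9\,\varepsilon .
$$
Hence $m(p+\rho\bar v/2)\le F(p)-0.45\,\varepsilon\rho+2\Lambda\nu+3\xi$, contradicting (3).

*Case (b).* Call a subfamily *large* if it contains more than a $d/(d+1)$-fraction of $\mathcal V$. Any $d+1$ large subfamilies intersect. By Helly's theorem, some $\bar v$ lies in $\operatorname{conv}\{v_\varphi:\varphi\in\mathcal U\}$ for every large $\mathcal U$.

Draw $w$ uniformly from $\mathbb B(0,\nu)$ and set $x^j=p+w+js\bar v$ for $0\le j\le J$. For $j<J$, call $(\varphi,j)$ *broken* if no single affine piece of $\varphi$ contains all of
$$
x^j,\quad x^j+se_1,\ \dots,\ x^j+se_d,\quad x^j+s\bar v,\quad x^j+sv_\varphi .
$$
For a convex set $P$ and $\|a\|\le1$, the set $\{x\in P:x+sa\notin P\}$ has length at most $s$ on each line parallel to $a$. It therefore contains $x^j$ with probability at most $sd/\nu$. So a pair is broken with probability at most
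$$
3^n(d+2)\,sd/\nu\le\gamma\varepsilon/(100\Lambda).
$$
Fix $w$ for which at most this fraction of pairs is broken. Call $j$ *bad* if more than a $\gamma$-fraction of the models is broken at $j$. At most an $\varepsilon/(100\Lambda)$-fraction of the indices is bad.

Suppose $j$ is not bad. The unbroken models that agree at $x^j$, at $x^{j+1}$ and at every $x^j+se_i$ form a fraction at least $1-(d+3)\gamma$, hence a large subfamily $\mathcal U$. The gradients $g_\varphi$ of their pieces differ pairwise by at most $4\sqrt d\,\xi/s$, and satisfy $\langle g_\varphi,v_\varphi\rangle\le-\varepsilon+2\xi/s$. Fix $\varphi_0\in\mathcal U$. Then
$$
\langle g_{\varphi_0},v_\varphi\rangle\le-\varepsilon+6\sqrt d\,\xi/s\qquad\text{for all }\varphi\in\mathcal U,
$$
and the same bound holds with $\bar v$ in place of $v_\varphi$. Therefore
$$
m(x^{j+1})-m(x^j)\le-\varepsilon s+8\sqrt d\,\xi=-0.92\,\varepsilon s.
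$$
If $j$ is bad, some model still agrees at both endpoints, so the increment is at most $\Lambda s+2\xi\le2\Lambda s$. Summing gives $m(x^J)\le m(x^0)-0.44\,\varepsilon\rho$. Since $m(x^0)\le F(p)+\Lambda\nu+\xi\le F(p)+0.02\,\varepsilon\rho$, this contradicts (3). $\square$

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

The surrogate $G'=Mz+h$ is $\frac14$-strongly monotone on $\mathcal Y$ and $3\kappa$-Lipschitz. By Lemma 2, $z'(x)=(x,y'(x))$ is $13\kappa$-Lipschitz and $\hat z(x)=(x,S_g(x))$ is $5\kappa$-Lipschitz.

*Number of queries.* Let $g^*=h(z'(p))$. Every observation $z$ in this call satisfies $\|h(z)-g^*\|\le\xi\le1$. Also $\|M\bar z+g^*\|\le\bar B+1$, because $\bar z=z'(\bar x)$. So $V$ always contains $\mathbb B(g^*,\xi)$. Each unsuccessful round removes the centroid of $V$. There are thus $O(n\log((\bar B+2)/\xi))$ rounds, each with at most $q$ queries.

*Accuracy.* Let $g$ be the returned offset. Since $g\in V$, Lemma 2 gives $\|y'(x_c)-S_g(x_c)\|\le4\xi$. In each coordinate of the support of $c$, the point $S_g(x_c)$ has slack at least $5\xi$ in the direction of $c$. Hence $c$ is a feasible direction at $y'(x_c)$, and $\langle G'(z'(x_c)),c\rangle\ge0$. For any $x\in X_c$, the minimality of $x_c$ now gives
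$$
\langle G'(\hat z(x)),c\rangle\ \ge\ \langle G'(\hat z(x_c)),c\rangle-10\kappa\eta r\|c\|\ \ge\ -13\kappa\xi\|c\|.\tag{4}
$$

Fix any $x\in\mathbb B(p,r)$. Put $w=y'(x)-S_g(x)$ and $u=G'(z'(x))-G'(\hat z(x))$. Decompose $w=\sum_i\lambda_ic_i$ into circuits. The sign condition implies
$$
\|\lambda_ic_i\|\le\|w\|,\qquad S_g(x)+\lambda_ic_i\in\mathcal Y,\qquad y'(x)-\lambda_ic_i\in\mathcal Y.
$$
The last inclusion gives $\langle G'(z'(x)),c_i\rangle\le0$.

If $\lambda_i\ge5\xi$, then $x\in X_{c_i}$, and (4) gives $\langle u,\lambda_ic_i\rangle\le13\kappa\xi\|w\|$. If $\lambda_i<5\xi$, then $\langle u,\lambda_ic_i\rangle\le3\kappa\|w\|\cdot5\xi\chi$. Summing,
$$
\tfrac14\|w\|^2\le\langle u,w\rangle\le15\,n\kappa\chi\xi\,\|w\|.
$$
So $\|w\|\le60n\kappa\chi\xi=780n\kappa^2\chi\eta r$. $\square$

### B.2 The zoom

**Lemma 6.** *Suppose Step 3 is answered by the response $y'$ of a surrogate with slope $M$ that explains $\bar z$, and let $F'(x)=f(x,y'(x))$. If $\|p_1-\bar x\|>R/2$, then $F'(p_1)\le F'(\bar x)-\varepsilon R/24$. Otherwise the balls $\mathbb B(p_k,r_k)$, $0\le k\le K$, are nested, and*
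$$
F'(x)\ge F'(p_K)-\varepsilon r_K/4\qquad\text{for all }x\in\mathbb B(p_K,r_K).
$$

*Proof.* As long as the balls are nested, Lemma 1 shows that the model at level $k$ is within $\zeta r_k$ of $F'$ on $\mathbb B(p_k,r_k)$. Comparing $p_{k+1}$ with $p_k$ gives
$$
F'(p_{k+1})\le F'(p_k)-\alpha_k\|p_{k+1}-p_k\|+2\zeta r_k.\tag{5}
$$
Comparing it with any $x\in\mathbb B(p_k,r_k)$ and using the triangle inequality gives
$$
F'(x)\ge F'(p_{k+1})-\alpha_k\|x-p_{k+1}\|-2\zeta r_k.\tag{6}
$$
If $\|p_1-p_0\|>R/2$, then (5) gives a decrease of at least $\varepsilon R/16-2\zeta R\ge\varepsilon R/24$.

Otherwise the ball at level $1$ lies in the ball at level $0$. Suppose the balls are nested through level $k+1<K$. Combine (5) at level $k+1$ with (6) at level $k$ and $x=p_{k+2}$:
$$
12\zeta\,\|p_{k+2}-p_{k+1}\|\le2\zeta(r_k+r_{k+1})=6\zeta r_{k+1}.
$$
So the next ball is nested too. Finally, apply (6) at level $K-1$ and note that $\alpha_{K-1}+4\zeta\le\varepsilon/8+12\zeta K=\varepsilon/4$. $\square$

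### B.3 Completing the proof

At any moment before a trial aborts, some surrogate with slope $M$ explains all of $D$. The trial is deterministic. Its history and its next query are therefore those of a run against that surrogate, and $F'=F$ at all points queried in the stage. Lemmas 1 and 6 then have four consequences.

- All queries of the stage lie in $\mathbb B(\bar x,R)$.
- Each call to Fit obeys the query bound of Lemma 1.
- Moving to a new stage decreases $F$ by at least $\varepsilon R/24$.
- Test cannot find a descent point without aborting the trial. Otherwise a surrogate explaining that last observation would contradict Lemma 6.

There are thus at most $1+24\Delta/(\varepsilon R)$ stages. Each moves $\bar x$ by at most $R$, so all calls take place in $\Omega$.

We next bound the number of trials in a stage. All observations lie in $Z=\mathbb B(\bar z,\Lambda R)$. If $\|M-JG(\bar z)\|\le\eta/2$, then $M\in\mathcal M$, and on $Z$
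$$
\|JG-M\|\le H\Lambda R+\eta/2=\eta .
$$
Composing $z\mapsto G(z)-Mz$ with the projection onto $Z$ gives an $\eta$-Lipschitz $h$, and hence a surrogate that explains $D$. So $\mathcal C(D)$ contains an operator-norm ball of radius $\eta/2$ and lies in one of radius $2\kappa$. Each aborted trial removes its centroid. A stage therefore has $O(n^2\log(\kappa/\eta))$ trials.

Put $N=n+\ell+\log\chi$. The quantities $K$, $\log(\kappa/\eta)$ and $\log(1/r_K)$ are all $O(N)$. There are $O(\Delta H\kappa^3\chi\varepsilon^{-2}N^2)$ stages and $O(N^3)$ trials per stage. Each trial makes $O(KqnN+n^4N)=O(qN^5)$ queries. The product is the stated bound.

The output is certified by Lemma 5(b), and $r_K\le\min\{\delta,\rho_b\}$. By Lemma 3(iii), it is $(\delta,2\varepsilon)$-stationary in both senses. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. $\square$

## C Proof of Theorem 2

Set $\rho=\min\{\delta,\rho_a\}$. An *$(\alpha,\tau)$-improver* is a routine that, given $x$, either halts the whole computation with a $(\rho,\varepsilon)$-Goldstein stationary point, or returns $x'$ with
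$$
F(x')\le F(x)-\alpha\|x'-x\|-\tau .
$$
By Lemma 5(a), Test is an $(\varepsilon/8,\tau_0)$-improver with $\tau_0=\varepsilon\rho/8$.

**Lemma 7 (Amplification).** *Let $0<\beta<\alpha$, $0<\tau\le1$ and $r=\sqrt{\tau/(24\kappa^2H)}$. An $(\alpha,\tau)$-improver yields an $(\alpha-\beta,\beta r)$-improver. On input $x\in\Omega$, the new routine makes $O(n^2(\ell+\log(1/\tau)))$ cost queries and calls to the old routine, with all calls at points of $\mathbb B(x,r)$.*

*Proof.* Let $\mathcal V$ be the family of Lemma 4 on $\mathbb B(x,r)$, with $\xi=\tau/3$. Whenever we query a point of this ball, we delete the models that err there by more than $\xi$. The model close to $F$ is never deleted. Let $\hat\varphi$ be the pointwise lower median of $\mathcal V$. It is continuous, and $\hat\varphi(x)=F(x)$. An answer farther than $\xi$ from $\hat\varphi$ deletes at least half of $\mathcal V$.

In each round, query a minimizer $p$ of $\hat\varphi+\alpha\|\cdot-x\|$ over the ball. If $|F(p)-\hat\varphi(p)|>\xi$, start the next round. Otherwise call the old improver at $p$. If it returns $p'$, then
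$$
F(p')+\alpha\|p'-x\|\le F(p)+\alpha\|p-x\|-\tau\le\hat\varphi(p)+\alpha\|p-x\|-2\xi .
$$
If $p'$ lies in the ball, the minimality of $p$ gives $F(p')\le\hat\varphi(p')-2\xi$. Query $p'$ and start the next round. If $p'$ lies outside, the right side is at most $\hat\varphi(x)=F(x)$, so
$$
F(p')\le F(x)-(\alpha-\beta)\|p'-x\|-\beta r,
$$
and we return $p'$. Every round except the last halves $\mathcal V$. $\square$

Apply the lemma $K$ times, where now
$$
K=\Big\lceil\log_2\Big(2+\frac{\log(1/\tau_0)}{\log n}\Big)\Big\rceil,\qquad\beta=\frac{\varepsilon}{16K},\qquad\tau_*=\frac{\beta^2}{24\kappa^2H}.
$$
The gains obey $\tau_{k+1}=\sqrt{\tau_*\tau_k}$. Hence $\log(1/\tau_k)=O(\ell)$ for all $k$, and $\tau_K\ge\tau_*\tau_0^{2^{-K}}\ge\tau_*/n$. The result is an $(\varepsilon/16,\tau_*/n)$-improver. One call to it costs $(O(n^2\ell))^K\cdot O(n^3\kappa^2\ell/\varepsilon^2)$ queries.

Iterated from $x_0$, it halts within $1+n\Delta/\tau_*$ calls. The iterates stay within $16\Delta/\varepsilon$ of $x_0$, and each level of recursion moves the calling point by at most $1$. All calls therefore lie in $\Omega$. Multiplying the two counts gives the stated bound. Lemma 3(iii), with $\varepsilon/2$ in place of $\varepsilon$, gives both notions of stationarity. $\square$

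## D Proof of Theorem 3

Notation in this appendix is local, and $n$ is sufficiently large. Let $m=\lfloor n^{1/4}\rfloor$ and $\lambda=m^{-C_0}$, for a large universal $C_0$. Exponents written $O(1)$ do not depend on $C_0$. Let $K$ be the largest integer with $\lambda^{2^K+1}\ge\delta$, and put $r_k=\lambda^{2^k-1}$. For $t$ large compared with $C_0$,
$$
\tfrac12\log_2t\le K\le\log_2n,\qquad r_1=\lambda,\qquad r_{k+1}=\lambda r_k^2,\qquad\delta\le\lambda^2r_K .
$$

### D.1 The hard function

**A norm.** For $u\in\mathbb R^m$, let
$$
\theta(u)=\max_{S\subseteq[m]}\frac{\sum_{j\in S}|u_j|}{1+|S|},\qquad |u|_*=\frac m4\,\theta(u).
$$
The definition gives three properties.

- We have $\|u\|\le\frac m8\|u\|_\infty\le|u|_*\le\frac m4\|u\|_\infty$.
- We have $\theta(u)\ge\|u\|_1/(m+1)$, with equality when all $|u_j|$ are equal.
- The number $\theta(u)$ is the unique solution of $\theta=\sum_j[\,|u_j|-\theta\,]_+$.

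**Switches.** The leader's variable consists of blocks $u_{k,i}\in\mathbb R^m$, for $k\in[K]$ and $i\in[m]$. Fix a smooth $\sigma:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,\frac12]$ and equals $1$ on $[\frac34,\infty)$. Set
$$
w_{k,i}=\sigma\Big(1-\frac{\|u_{k,i}\|}{\sqrt m\,r_k}\Big)\prod_{j<i}\sigma\Big(\frac{\|u_{k,j}\|}{\sqrt m\,r_k}\Big),\qquad W_v=\prod_{l\le k}w_{l,v_l}\quad\text{for }v\in[m]^k,
$$
with $W_\emptyset=1$. At any point, at most one word $v$ of each length has $W_v>0$.

**Keys.** Give each nonempty word $v$ of length at most $K$ a key $s_v\in\{\pm1\}^m$. Write $vi$ for the $i$th child of $v$. With sums over $v\in[m]^{k-1}$, define
$$
a_k=r_k\sum_vW_v,\qquad h_{k,i}=r_k\sum_vW_v\,s_{vi},\qquad c_{k,i}=\frac{m\,r_{k+1}}2\sum_vW_{vi}.
$$
Define the bonuses
$$
b_{k,i}=\lambda\Big[c_{k,i}-\sum_{j=1}^m\|u_{k+1,j}-h_{k+1,j}\|_1\Big]_+\quad(k<K),\qquad b_{K,i}=\lambda a_K .
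$$
Finally, let
$$
E_{k,i}=ma_k-\|u_{k,i}-h_{k,i}\|_1-|u_{k,i}|_*+b_{k,i},\qquad \Phi(x)=\sum_{k,i}\big(|u_{k,i}|_*-[E_{k,i}]_+\big).
$$
Each block is drawn to zero, except inside a narrow cone around its key. A positive bonus exposes that cone at zero. The bonus is positive only when the blocks at the next level match the children's keys.

Each $W_v$ of length $k-1$ is smooth, with first and second derivatives at most $m^{O(1)}r_{k-1}^{-2}$. These derivatives vanish wherever $W_v=0$. Since $r_k=\lambda r_{k-1}^2$,
$$
\begin{gathered}
a_k,\ h_{k,i},\ c_{k,i}\text{ have first and second derivatives at most }\lambda m^{O(1)},\\
\text{and } b_{k,i}\text{ is }\lambda m^{O(1)}\text{-Lipschitz}.
\end{gathered}\tag{7}
$$
Also $0\le b_{k,i}\le a_k$, so $E_{k,i}\le(m+1)a_k$. Hence $\Phi(0)\le0$ and $\inf\Phi\ge-1$.

### D.2 Its stationary points

**Lemma 8.** *If $x$ is $(\delta,\frac1{10})$-Goldstein stationary for $\Phi$, then $\|u_{1,1}-r_1s_1\|_1<mr_1/2$.*

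*Proof.* Let $\mathcal B=\mathbb B(x,2\delta)$ and $\omega=12m\delta$. Suppose $W_v\equiv1$ on $\mathcal B$ for a word $v$ of length $k-1$. We claim that, at $x$, each block $(k,i)$ is either

- *solved*, meaning $\|u_{k,i}-r_ks_{vi}\|\le\omega$; or
- *idle*, meaning $\|u_{k,i}\|\le\omega$ and $b_{k,i}\le2m\omega$.

Drop the indices and put $h=r_ks_{vi}$. Write $u$ for the block at $x$, and $u'$ for the block at a general point of $\mathcal B$. On $\mathcal B$, the block's term in $\Phi$ is $\min\{P(u'),Q(u')-b\}$, where
$$
P(u')=|u'|_*,\qquad Q(u')=2|u'|_*+\|u'-h\|_1-mr_k .
$$
Both functions are convex and $m$-Lipschitz, and both vanish at $0$. The function $E=P-Q+b$ is $m$-Lipschitz on $\mathcal B$. The second property of $\theta$ gives $Q(u')\ge Q(h)+\frac12\|u'-h\|$.

When this block moves at unit speed, the induced changes in all the $a$'s, $h$'s and $b$'s affect $\Phi$ at rate at most $\lambda m^{O(1)}\le\frac1{10}$, by (7). By Lemma 3(ii), no fixed unit direction can therefore decrease the block's own term, with $b$ frozen, at rate $\frac14$ throughout $\mathcal B$.

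*Case 1: $E(x)>2m\delta$.* The term equals $Q-b$ on $\mathcal B$. Every subgradient $g$ of $Q$ at $u'$ satisfies
$$
\langle g,h-u\rangle\le-\tfrac12\|u'-h\|+2m\delta\le-\tfrac12\|u-h\|+3m\delta .
$$
If $\|u-h\|>\omega$, the direction of $h-u$ gives rate at least $\frac14$. So the block is solved.

*Case 2: $E(x)\le2m\delta$.* Then $E\le4m\delta$ on $\mathcal B$, so $Q(u')\ge P(u')-4m\delta\ge\|u'\|-4m\delta$. Every subgradient $g$ of $P$ or $Q$ at $u'$ thus satisfies
$$
\langle g,-u\rangle\le-\|u'\|+6m\delta\le-\|u\|+7m\delta .
$$
If $\|u\|>\omega$, the direction of $-u$ decreases both $P$ and $Q$ at rate at least $\frac14$. So $\|u\|\le\omega$, and $b(x)=E(x)+Q(u)-P(u)\le2m\delta+m\omega$. The block is idle, which proves the claim.

Now suppose that $W_v\equiv1$ on $\mathcal B$ and that level $k$ has an unsolved block. Let $(k,i)$ be the first one. It is idle, so
$$
b_{k,i}\le24m^2\delta<\lambda r_K .\tag{8}
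$$
This rules out $k=K$. The earlier blocks of the level are solved, so $W_{vi}\equiv1$ on $\mathcal B$. If every block at level $k+1$ were solved, we would have
$$
b_{k,i}\ge\lambda\big(mr_{k+1}/2-m^{3/2}\omega\big)\ge\lambda r_K,
$$
contradicting (8). So level $k+1$ also has an unsolved block.

An unsolved block at level $1$ would thus propagate to level $K$, which is impossible. Hence block $(1,1)$ is solved, and $\sqrt m\,\omega<mr_1/2$. $\square$

### D.3 Realization as an MPEC

**Lemma 9.** *In each setting of Theorem 3, there are a set $\mathcal Y$, a linear $f$ and a number $1\le L\le m^{O(1)}$, all independent of the keys, such that $\Phi/L$ is the objective of an instance of (1) with $x_0=0$ and $\Delta,B,\kappa,H\le m^{O(1)}$.*

*Proof.* We compute $\Phi$ with three layers of follower variables. Layer $l$ is the response, over a cone, of an operator
$$
D_ly_l-\sum_{l'<l}N_{ll'}y_{l'}-\psi_l(x),\qquad D_l\succeq I .\tag{9}
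$$
When $D_l=I$, this is a projection, and on an orthant it computes positive parts. In both settings, layer 1 contains, for each block $u$, variables $p\in\mathbb R_+^{2m}$ with operator $(I+\mathbf 1\mathbf 1^\top)p-(u,-u)$. The third property of $\theta$ gives $\mathbf 1^\top p=\theta(u)$.

*Setting (a).* Layer 1 also computes $[\pm(u_{k,i}-h_{k,i})]_+$, whose entries sum to $\|u_{k,i}-h_{k,i}\|_1$. Layer 2 computes the brackets in $b_{k,i}$, and layer 3 computes $[E_{k,i}]_+$.

*Setting (b).* Layer 1 instead computes $[\pm u_{k,i}-a_k\mathbf 1]_+$, which involves no key. Let $\bar u$ be the block $u$ clipped to $[-a_k,a_k]^m$. Both $\bar u$ and $\|u-\bar u\|_1$ are linear in $x$ and the variables of layer 1. Since $h=h_{k,i}\in a_k\{\pm1\}^m$, a coordinatewise check gives
$$
-\|u-h\|_1=\|\bar u+2h\|_1-3ma_k-\|u-\bar u\|_1,\qquad|\bar u_j+2h_j|\ge a_k .
$$
So each bracket has the form $[\tau+\|w\|_1]_+$, with $\tau\in\mathbb R$ and $w\in\mathbb R^J$ inputs of the kind allowed in (9). Here $J=m^2$ for a bonus and $J=m$ for $E_{k,i}$. Project $(\tau,w,-w)$ onto
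$$
\mathcal K_J=\{(y_0,y^+,y^-)\in\mathbb R_+^{1+2J}:\ y_j^++y_j^-=y_0\ \text{ for all }j\}.
$$
If $\tau+\|w\|_1\le0$, the projection is $0$. Otherwise let $y_0=(\tau+\|w\|_1)/(J+1)$, and in each pair put all of $y_0$ on the coordinate given by the sign of $w_j$. This point satisfies the optimality conditions of the projection, with multipliers $y_0-|w_j|$, provided $y_0\le2\min_j|w_j|$. That inequality holds because $E_{k,i}\le(m+1)a_k$ and a bonus bracket is at most $ma_{k+1}/2$.

Thus each bracket equals $(J+1)y_0$, and *all its follower variables vanish when the bracket does*. The set $\mathcal K_J$ is the circulation cone of a directed cycle of length $J+1$ with $J$ arcs doubled, and $\mathbb R_+$ is that of a loop. Their product is again a circulation cone.

*Rescaling.* In both settings, the matrices in (9) are independent of the keys and have norm $m^{O(1)}$. By (7), the first and second derivatives of $\psi_l$, and its value at $0$, are also $m^{O(1)}$. Multiply the variables and the operator of layer $l$ by $\beta^{l-1}$. The feasible sets are cones, so this only rescales the response. For a suitable $\beta=m^{-O(1)}$, the off-diagonal part has norm at most $\frac12$. Twice the resulting operator satisfies Assumption 2.

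Finally, $\Phi$ is a fixed linear functional of the response, of norm $L\in[1,m^{O(1)}]$. Let $f$ be that functional divided by $L$. There are $O(Km^3)\le n$ variables, and we pad with unused leader variables. $\square$

### D.4 Completing the proof

Set $\varepsilon=1/(10L)$ and draw the keys independently and uniformly. Fix the randomness of an algorithm that makes $T$ queries, with $T+1<m^{K-2}$. Treat its output as query $T+1$.

At a point $x$, call a word $vi$ of length $k$ *live* if $W_v(x)>0$. This does not depend on the keys, and at most $m$ words of each length are live. Say that $x$ *hits* the live word $vi$ if
$$
\langle s_{vi},u_{k,i}\rangle>|u_{k,i}|_*\qquad\text{or}\qquad\|u_{k,i}-a_ks_{vi}\|_1<ma_k/2 .
$$
For fixed $x$ and a uniform key, Hoeffding's inequality bounds the first probability by $e^{-m/128}$. It bounds the second by $e^{-m/8}$, since each coordinate's term has mean at least $a_k$ and range at most $2a_k$.

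A word of length $K$ becomes *open* as soon as it is live at a query. A shorter word becomes open when all its children are open. Other words are *closed*. At most $m(T+1)<m^{K-1}$ words of length $K$ ever open, so the word $1$ stays closed throughout.

Consider a query that hits no closed word. We claim that its answer is determined by the query and the keys of open words. There are three cases for a block $(k,i)$.

- *It has no live word.* Then $a_k=0$, $h_{k,i}=0$ and $b_{k,i}=0$, so its brackets vanish.
- *Its live word $vi$ is closed.* Then $k<K$, and some child $vij$ is closed. If $b_{k,i}>0$, then $W_{vi}>0$ and $c_{k,i}=ma_{k+1}/2$, so that child is live and hit. Hence $b_{k,i}=0$. It follows that $E_{k,i}\le\langle s_{vi},u_{k,i}\rangle-|u_{k,i}|_*\le0$, so both brackets vanish.
- *Its live word is open.* Then its children, if any, are open. For $k<K$, the bonus bracket vanishes if $c_{k,i}=0$, and otherwise involves only the children's keys. The other bracket involves only the bonus and the word's own key.

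This proves the claim for cost feedback in setting (a). In setting (b), layer 1 involves no key, and a vanishing bracket has zero follower variables. So the claim holds for response feedback too.

Now simulate the algorithm with the oracle that always uses these formulas, setting the brackets of closed words to zero. Its answers depend only on open keys, and the open set is determined by the queries. By induction, conditional on the history up to and including any query, the closed keys are independent and uniform. The probability that some simulated query hits a closed word is therefore at most
$$
(T+1)\cdot mK\cdot2e^{-m/128}\le2m^Ke^{-m/128}<\tfrac12 .
$$
Outside this event, the real and simulated runs coincide. The output then does not hit the word $1$, which is always live. By Lemma 8, it is not stationary.

Averaging over the algorithm's randomness shows that it succeeds with probability less than $1/2$ for some choice of keys. Hence at least $m^{K-2}-1\ge n^{c\log t}$ queries are necessary. $\square$
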